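# Heavy-Traffic Delay Exponents in Random-Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean delay in a CSMA network on a fixed interference graph as the load $\rho$ tends to one, along a direction in which every node becomes critically loaded. For every graph and every generic direction, the least delay achievable with fixed activation rates has exact order $(1-\rho)^{-\kappa}$, where $\kappa$ is the value of an explicit min-max problem. For complete partite graphs with equal loads within components, $\kappa$ is the size of the largest component. This is one more than the exponent in the lower bound of Bouman, Borst & van Leeuwaarden.

We then show that the worst fixed-rate exponent on $N$ nodes is $N^{(1/2+o(1))N}$. Exponents $2^{\Omega(N)}$ already occur in uniformly loaded tripartite graphs of bounded degree. For the logarithmic queue-based rule, whenever it is stable, we raise the known lower bound $\exp(c/(1-\rho))$ to $\exp(c(1-\rho)^{-\omega})$, where $\omega\ge1$ depends on the graph and the direction and can be equally large.

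## 1 Introduction

In a Carrier-Sense Multiple-Access (CSMA) network, a node waits for a random back-off time and transmits only if its neighbors are silent. The product-form model of Boorstyn *et al.* [3] describes the resulting throughputs. Jiang & Walrand [9] showed that suitable back-off rates support any load in the interior of the capacity region, and Rajagopalan *et al.* [13] introduced rules that derive the rates from the queue lengths.

Much less is known about delay. Jiang *et al.* [8] obtained upper bounds at low load, and Lee *et al.* [11] compared schemes through the asymptotic variance of the service process. Castiel *et al.* [5] found a heavy-traffic limit for polynomial queue-based rules on complete graphs.

The closest work is that of Bouman *et al.* [4]. For fixed rates on a complete partite graph with largest component size $M$, they proved a delay lower bound of order $(1-\rho)^{-(M-1)}$. They extended it, with an exponent of at most $M$, to partite graphs that satisfy an efficiency condition and use equal rates within components. For the logarithmic queue-based rule they proved a lower bound $\exp(c/(1-\rho))$.

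Zocca *et al.* [15] later obtained a lower bound with exponent $L$ for the even $L\times L$ torus with equal rates. Nardi *et al.* [12] and den Hollander *et al.* [7] analyzed the underlying transition times. These works leave open the true order of the delay when the rates are chosen optimally, and how large it can be.

In the present paper we address both questions. The arrival vector is $\rho r$, where $r$ is a positive, Pareto-maximal point of the capacity region.

Our main result, Theorem 5.3, states that the optimal fixed-rate delay has order $(1-\rho)^{-\kappa}$ for an explicit rational $\kappa$. The upper bound holds for every graph and every such $r$. The lower bound requires $r$ to be generic, a condition that holds almost everywhere on each face and in both partite settings of [4]. For the total queue length in those settings, it improves the bounds of [4] by at least a factor $1/(1-\rho)$, with no restriction on the rates.

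The exponent is at most $N-1$ on perfect graphs with $N$ nodes, and at most $(N-1)N^{N/2}$ in general (Theorem 6.2). We construct uniformly loaded partite graphs on which every stable fixed-rate strategy has delay exponent at least $N^{(1/2-o(1))N}$ (Theorem 7.4), and bounded-degree tripartite graphs with exponent $2^{\Omega(N)}$ (Theorem 7.2). Theorem 4.1 gives the corresponding improvement of the queue-based lower bound.

The large exponents come from activity factors that must be very high powers of $1/(1-\rho)$. Straszak & Vishnoi [14] found a related effect for maximum-entropy distributions on general integer point sets, using the matrices of Alon & Vu [1], which we use as well. For earlier work on large facet coefficients of independent-set polytopes, see Bogart *et al.* [2].

Sections 2 and 3 contain the model and the preliminary results. Section 4 treats queue-based strategies and Section 5 fixed-rate strategies. Sections 6 and 7 evaluate the exponents, and Section 8 lists open questions.

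## 2 Model description

**Network and random-access mechanism.** We use the model of [4], with unit mean transmission times. The interference graph $G$ has nodes $1,\dots,N$ and at least one edge. Let $\Omega\subseteq\{0,1\}^N$ be its family of independent sets, identified with their incidence vectors, and let $P=\operatorname{conv}(\Omega)$. The state of the network consists of the activity vector $U\in\Omega$ and the queue lengths $L=(L_1,\dots,L_N)$. A node is *unblocked* if neither it nor any neighbor is active.

Packets reach node $i$ in a Poisson stream of rate $\lambda_i$. When unblocked, the node activates at rate $f_i(L_i)$. When active, it completes transmissions at rate one. A completion removes a packet if there is one, and is a dummy transmission otherwise. It also de-activates the node with probability $g_i(L_i)$, evaluated just before the completion.

The system is *stable* if $(U,L)$ is positive recurrent. By Little's law, the mean packet delay is then $\sum_i\mathbb E L_i/\sum_i\lambda_i$, so we work with the total queue length.

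**Product-form distribution.** A *fixed-rate strategy* has $f_i\equiv\nu_i>0$ and $g_i\equiv\psi_i\in(0,1]$. Then $U$ is a reversible Markov process with stationary distribution
$$\pi(u)=Z^{-1}\prod_i\sigma_i^{u_i},\qquad \sigma_i=\nu_i/\psi_i. \tag{1}$$
With $\theta=\sum_u\pi(u)u$, the system is stable exactly when $\theta_i>\lambda_i$ for all $i$ [4, Section 2].

For $S\subset\Omega$, let $Q(S)$ be the stationary rate of transitions out of $S$. Let $\partial S$ be the set of states $u$ such that, for some $i$ with $u_i=1$, exactly one of $u$ and $u-e_i$ lies in $S$. By reversibility,
$$Q(S)\le N\pi(\partial S),\qquad\text{and}\qquad Q(S)\ge\pi(\partial S)\ \text{ if all }\psi_i=1. \tag{2}$$

**Heavy traffic.** We take $\lambda=\rho r$ and write $\varepsilon=1-\rho$. Throughout, $r$ is *critical*: it belongs to $P$, its coordinates are positive, and no other $x\in P$ satisfies $x\ge r$. Define
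$$L^*(\rho)=\inf\sum_i\mathbb E L_i,$$
where the infimum is over all fixed-rate strategies that are stable at load $\rho$.

A *partite network*, as in [4], has its nodes divided into independent components $V_1,\dots,V_K$ of sizes $M_1,\dots,M_K$. Every node lies in a clique of size $K$, and $r_i=\hat r_k>0$ on $V_k$, with $\sum_k\hat r_k=1$. Such an $r$ is critical, since every node lies in a clique of total load one. The load is *uniform* if all $\hat r_k=1/K$.

The letters $c$ and $C$ denote positive constants that depend only on $(G,r)$, and $x\asymp y$ means $cy\le x\le Cy$. Estimates are asserted for all $\varepsilon$ below a threshold that depends only on $(G,r)$. In particular, they are uniform in the rates. We write $\|\cdot\|$ for the $\ell_1$ norm.

**Dominant states.** A *schedule* is a probability distribution on $\Omega$ with mean $r$. A state is *dominant* if some schedule gives it positive probability. The set $\Omega^*$ of dominant states is the vertex set of the smallest face of $P$ containing $r$. Since $r$ is positive and $G$ has an edge, $|\Omega^*|\ge2$.

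Let $\pi^*$ be the unique schedule of maximum entropy. Its support is $\Omega^*$, because $-x\log x$ has infinite slope at zero. By Lagrange multipliers, $\pi^*(u)\propto e^{b\cdot u}$ on $\Omega^*$ for some $b\in\mathbb R^N$. We call $r$ *generic* if
$$\sum_{u\in S}\pi^*(u)(u-r)\ne0\qquad\text{whenever }\emptyset\ne S\subsetneq\Omega^*. \tag{3}$$

**Weights and exponents.** For $a\in\mathbb R^N$, the *deficit* of a state $u$ is $\Delta_a(u)=a\cdot(r-u)$. Put
$$\mathcal W=\{a:\ \Delta_a=0\text{ on }\Omega^*,\ \ \Delta_a\ge1\text{ on }\Omega\setminus\Omega^*\}.$$
This set is nonempty, because every face of a polytope is exposed. Let $\mathcal S$ be the family of nonempty sets $S\subset\Omega$ that omit at least one dominant state. Define
$$\omega=\min_{a\in\mathcal W}\max_i a_i,\qquad 
\kappa=1+\min_{a\in\mathcal W}\ \max_{S\in\mathcal S}\Big(\min_{u\in\partial S}\Delta_a(u)-2\min_{u\in S}\Delta_a(u)\Big). \tag{4}$$

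For any dominant $v$ and $a\in\mathcal W$ we have $\Delta_a(u)=a\cdot(v-u)$. Both problems therefore split into finitely many linear programs with integer data. They are bounded below, the first by Lemma 3.1(i) and the second by taking $S=\{v\}$. Hence the minima are attained and rational, and depend on $r$ only through $\Omega^*$.

## 3 Preliminary results

In this section we show that every stable choice of fixed rates has $\sigma_i\asymp\varepsilon^{-a_i}$ for some $a\in\mathcal W$. We begin with the consequences of criticality.

**Lemma 3.1.**

(i) *No node is unblocked in a dominant state, and $a_i\ge1$ for all $a\in\mathcal W$ and all $i$.*

(ii) *For $x\in P$ we have $\|x-r\|\le C\sum_i(r_i-x_i)^+$.*

(iii) *If a distribution $p$ on $\Omega$ has mean $x\ge\rho r$, then $\|x-r\|\le C\varepsilon$ and $p(\Omega\setminus\Omega^*)\le C\varepsilon$.*

**Proof.** Adding an unblocked node to a dominant state would turn $\pi^*$ into a distribution whose mean dominates $r$, contrary to criticality. Given $i$, choose a dominant $u$ with $u_i=1$. Then $u-e_i$ is not dominant, so $a_i=\Delta_a(u-e_i)\ge1$.

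Fix $a\in\mathcal W$. For $x\in P$ we have $a\cdot x\le a\cdot r$, and so $\sum_i(x_i-r_i)^+\le\sum_ia_i(r_i-x_i)^+$. This gives (ii) and the first part of (iii). Finally, $p(\Omega\setminus\Omega^*)\le a\cdot(r-x)\le\varepsilon\,a\cdot r$. ∎

**Lemma 3.2.** *Suppose that a distribution of the form (1) satisfies $\pi(u)\ge c_0>0$ on $\Omega^*$ and $\pi(\Omega\setminus\Omega^*)\le C_0\varepsilon$. Then there is $a\in\mathcal W$ such that*
$$\sigma_i\asymp\varepsilon^{-a_i}\ \text{ for all }i,\qquad \pi(u)\asymp\varepsilon^{\Delta_a(u)}\ \text{ for all }u. \tag{5}$$
*The vector $a$ may depend on $\sigma$ and $\varepsilon$, but the implied constants depend only on $G,r,c_0,C_0$.*

**Proof.** Put $\beta_i=\log\sigma_i$ and fix $v\in\Omega^*$. The quantity $\beta\cdot(v-u)=\log(\pi(v)/\pi(u))$ is bounded in absolute value on $\Omega^*$, and is at least $\log(1/\varepsilon)-C$ elsewhere. Hence the orthogonal projection of $\beta$ onto the span of $\{v-u:u\in\Omega^*\}$ is bounded.

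Subtract this projection from $\beta$, and add a large constant multiple of a fixed element of $\mathcal W$. The result $\beta'$ satisfies $\|\beta'-\beta\|\le C$. Moreover, $\beta'\cdot(v-u)$ vanishes on $\Omega^*$ and is at least $\log(1/\varepsilon)$ elsewhere. As $r$ is a mixture of dominant states, $\beta'\cdot r=\beta'\cdot v$. Thus $a=\beta'/\log(1/\varepsilon)$ belongs to $\mathcal W$ and satisfies (5). ∎

**Lemma 3.3.** *As $\varepsilon\downarrow0$, we have $\pi\to\pi^*$ uniformly over stable fixed-rate strategies. In particular, (5) holds for each of them.*

**Proof.** Take a sequence of stable strategies with $\varepsilon_n\to0$ and $\pi_n\to\bar\pi$. By Lemma 3.1(iii), their means $\theta^{(n)}$ tend to $r$, so $\bar\pi$ is a schedule.

Near $r$, the polytope $P$ coincides with a cone with apex $r$. We can therefore write $\theta^{(n)}=(1-t_n)r+t_ny_n$ with $y_n\in P$ and $t_n\to0$. Let $p_n$ be a distribution with mean $y_n$. A distribution of the form (1) maximizes the entropy $H$ among all distributions with the same mean, so
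$$H(\pi_n)\ge H\big((1-t_n)\pi^*+t_np_n\big)\to H(\pi^*).$$
Hence $\bar\pi=\pi^*$, and compactness gives uniform convergence. The last claim follows from Lemmas 3.1(iii) and 3.2. ∎

The next lemma shows that condition (3) excludes few directions.

**Lemma 3.4.** *If the dominant states are affinely independent, then $r$ is generic. In the relative interior of any face $F$ of $P$, the non-generic critical points have Lebesgue measure zero.*

**Proof.** If (3) fails for $S$, then $\pi^*(\cdot\mid S)$ is a second schedule. Affine independence rules this out.

For the second claim, let $p_b(u)\propto e^{b\cdot u}$ on the vertices of $F$, with $b$ in the linear space parallel to $F$, and let $r(b)$ be its mean. Every relative interior point of $F$ has the form $r(b)$, and then $\pi^*=p_b$. The sum in (3) is the gradient of $b\mapsto p_b(S)$. This function is real-analytic. It is not constant, because $p_b$ can be concentrated near any one vertex. Its gradient thus vanishes only on a null set, whose image under the smooth map $b\mapsto r(b)$ is null. ∎

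## 4 Queue-based strategies

We first apply Lemma 3.2 to the logarithmic rule considered in [4]:
$$f_i=f=\frac{h}{1+h},\qquad g_i=g=\frac1{1+h},\qquad h(l)=\log(1+l).$$
The proof compares the activity process with one whose queue lengths are frozen, an idea taken from [13].

**Theorem 4.1.** *Let $r$ be critical. If the system is stable under the logarithmic rule, then*
$$\sum_i\mathbb E L_i\ge\exp\big(c(1-\rho)^{-\omega}\big).$$

**Proof.** We may assume that $\sum_i\mathbb EL_i\le\exp(\varepsilon^{-\omega})$. In stationarity, the crossings of each queue level balance:
$$\lambda_i\,\mathbb P(L_i=l)=\mathbb P(U_i=1,\ L_i=l+1). \tag{6}$$
In particular $\theta:=\mathbb EU\ge\lambda$, so Lemma 3.1(iii) applies to the law of $U$.

*Step 1: the queues are long.* Activations and de-activations balance, and no activation is possible in a dominant state. With (6), this gives
$$\lambda_i\,\mathbb E g(L_i+1)\le\mathbb E[U_ig(L_i)]\le\mathbb P(U\notin\Omega^*)\le C\varepsilon.$$
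Let $\mathcal G$ be the set of vectors $l$ with $\varepsilon^{-1/2}\le h(l_i)\le2\varepsilon^{-\omega}$ for all $i$. Markov's inequality, applied to $g(L_i+1)$ and to $1+L_i$, yields $\mathbb P(L\notin\mathcal G)\le C\varepsilon^{1/2}$.

*Step 2: freezing.* Put $t=\varepsilon^{-N\omega-1}$ and $\eta=\exp(-\varepsilon^{-1/2})$. For $l\in\mathcal G$, consider the activity process with constant rates $f(l_i)$ and $g(l_i)$. Its stationary law $\pi_l$ is (1) with $\sigma_i=h(l_i)$. From any initial state, it is in the empty state at time one with probability at least $c\varepsilon^{N\omega}$. At time $t$ it is therefore within $e^{-c/\varepsilon}$ of $\pi_l$ in total variation.

Start the true process with $L(0)=l$. We have $\mathbb E|L_i(s)-l_i|\le2s$ and
$$|f(l')-f(l_i)|=|g(l')-g(l_i)|\le\min\{1,|h(l')-h(l_i)|\}\le2\eta|l'-l_i|.$$
Couple the two activity processes by matching their transitions as far as the rates allow. They separate before time $t$ with probability at most $Ct^2\eta$. Hence, given $L(0)=l\in\mathcal G$, the law of $U(t)$ is within $\varepsilon$ of $\pi_l$. By stationarity,
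$$\mathbb E[\pi_L(\Omega\setminus\Omega^*);\,L\in\mathcal G]\le C\varepsilon. \tag{7}$$

*Step 3: all dominant states carry mass.* Clip $h$ to the interval $[\varepsilon^{-1/2},2\varepsilon^{-\omega}]$, and let $\varphi$ be the logarithm of the result. Then $0\le\varphi\le C\log(1/\varepsilon)$, and $\varphi$ is $\eta$-Lipschitz. By (6),
$$\mathbb E[U_i\varphi(L_i)]=\lambda_i\mathbb E\varphi(L_i+1)+(\theta_i-\lambda_i)\varphi(0).$$
Hence $\mathbb E[(U_i(t)-r_i)\varphi(L_i(t))]=o(1)$ in stationarity.

In this expectation, replace $L_i(t)$ by $L_i(0)$, restrict to $L(0)\in\mathcal G$, and replace $U(t)$ by the mean $\theta(L(0))$ of $\pi_{L(0)}$. The total error is $O(t\eta+\varepsilon^{1/2}\log(1/\varepsilon))=o(1)$. Now sum over $i$ and use the identity
$$\sum_i(\theta_i(l)-r_i)\log h(l_i)=\sum_u\pi^*(u)\log\frac1{\pi_l(u)}-H(\pi_l).$$
We obtain
$$\mathbb E\Big[\sum_u\pi^*(u)\log\frac1{\pi_L(u)};\,L\in\mathcal G\Big]\le\log|\Omega|+o(1). \tag{8}$$

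By (7), (8) and Markov's inequality, with probability at least $1/2$ we have $L\in\mathcal G$ and $\pi_L$ satisfies the hypotheses of Lemma 3.2 with fixed $c_0,C_0$. On this event $\max_ih(L_i)\ge c\varepsilon^{-\omega}$, which proves the theorem. ∎

The clique bound [4, Theorem 4.1] has $1$ in place of $\omega$. By Lemma 3.1(i), $\omega=1$ only when the all-ones vector lies in $\mathcal W$. The improvement is therefore strict unless the dominant states are exactly the independent sets of maximum size.

## 5 Fixed-rate strategies

We now fix a stable fixed-rate strategy and show that its delay is governed by
$$\Gamma=\max_{S\in\mathcal S}\frac{\pi(S)^2}{Q(S)}.$$

Fix $v\in\Omega^*$. Run an independent Poisson clock of rate one, and start a new *cycle* whenever it rings while $U=v$. Let $\tau$ be the length of a cycle, and $B_i$ the time during which node $i$ is active in it. Since $\Omega$ is finite, all moments of $\tau$ are finite. For any function $F$ on $\Omega$, write $\pi(F)=\sum_u\pi(u)F(u)$. The renewal-reward theorem and Lemma 3.3 give
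$$\mathbb E\tau=1/\pi(v)\asymp1,\qquad\mathbb E\int_0^\tau F(U(t))\,dt=\pi(F)\,\mathbb E\tau .$$
Also $\Gamma\ge c$, because $Q(\{v\})\le N\pi(v)$.

**Lemma 5.1.** *We have $\mathbb E\tau^2\le C\Gamma$. If $r$ is generic, then also $\sum_i\mathbb E(B_i-\theta_i\tau)^2\ge c\Gamma$.*

**Proof.** Let $\mathcal A$ be the generator of $U$, with rates $q(u,u')$. Its Dirichlet form is
$$\mathcal E(F,F')=-\pi(F'\mathcal AF)=\tfrac12\sum_{u,u'}\pi(u)q(u,u')(F(u)-F(u'))(F'(u)-F'(u')),$$
and $\mathcal E(1_S,1_S)=Q(S)$.

Let $F(u)$ be the mean time to reach $v$ from $u$. Then $F(v)=0$ and $\mathcal AF=-1$ elsewhere, so $\pi(F)=\mathcal E(F,F)$. Write $F=\sum_k\delta_k1_{S_k}$ with $\delta_k>0$ and at most $|\Omega|$ nested nonempty sets $S_k$ that omit $v$. For nested sets $\mathcal E(1_{S_k},1_{S_l})\ge0$. By Cauchy–Schwarz,
$$\pi(F)^2\le\sum_k\delta_k^2Q(S_k)\cdot\sum_k\frac{\pi(S_k)^2}{Q(S_k)}\le\mathcal E(F,F)\,|\Omega|\,\Gamma .$$
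Thus $\pi(F)\le|\Omega|\Gamma$. The stationary residual cycle length has mean $\mathbb E\tau^2/(2\mathbb E\tau)=\pi(F)+\mathbb E\tau$, which proves the first claim.

Next, let $F_i$ solve $-\mathcal AF_i(u)=u_i-\theta_i$. The martingale
$$F_i(U(t))-F_i(v)+\int_0^t(U_i(s)-\theta_i)\,ds$$
equals $B_i-\theta_i\tau$ at time $\tau$. Its expected quadratic variation and Cauchy–Schwarz give, for $S\in\mathcal S$,
$$\mathbb E(B_i-\theta_i\tau)^2=2\,\mathcal E(F_i,F_i)\,\mathbb E\tau\ge\frac{\mathcal E(F_i,1_S)^2}{Q(S)}=\frac{\big(\sum_{u\in S}\pi(u)(u_i-\theta_i)\big)^2}{Q(S)}.$$

It remains to show that $\|\sum_{u\in S}\pi(u)(u-\theta)\|\ge c\,\pi(S)$. If $S$ contains no dominant state, fix $a\in\mathcal W$ and note that $a\cdot(\theta-u)\ge1-C\varepsilon$ on $S$. Otherwise, by Lemma 3.3, the sum converges uniformly to $\sum_{u\in S\cap\Omega^*}\pi^*(u)(u-r)$, which is nonzero by (3). ∎

We combine this lemma with the quadratic estimates behind Kingman's bounds for the single-server queue [10].

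**Proposition 5.2.** *Every stable fixed-rate strategy satisfies*
$$\mathbb EL_i\le\frac{C\,\Gamma}{\theta_i-\lambda_i}\quad\text{for all }i.$$
*If $r$ is generic, it also satisfies*
$$\sum_i\mathbb EL_i\ge\frac{c\,\Gamma}{1-\rho}.$$

**Proof.** Let $A_i$ and $D_i$ count the arrivals and completions at node $i$ during a cycle, dummy transmissions included. Put $\xi_i=A_i-D_i$ and $s_i=\theta_i-\lambda_i$. The difference $R_i=\xi_i-(\lambda_i\tau-B_i)$ is a stopped martingale, and
$$\mathbb E\xi_i=-s_i\mathbb E\tau,\qquad\mathbb ER_i^2=(\lambda_i+\theta_i)\mathbb E\tau\le C.$$

Let $X$ and $X'$ be the values of $L_i$ at the start and end of a cycle. Then $X$ is independent of $(\tau,A_i,D_i)$, and $X'=\max\{X+\xi_i,Y\}$ for some $0\le Y\le A_i$. Consequently,
$$2X\xi_i+(\xi_i^+)^2\le X'^2-X^2\le2X\xi_i+\xi_i^2+A_i^2. \tag{9}$$
For $\xi_i<0$, the left inequality follows from the convexity of $x\mapsto(x^+)^2$.

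Summing the right inequality over cycles, starting from an empty queue, shows that $X$ has a finite stationary mean. Since $|X'-X|\le A_i+D_i$, the difference $X'^2-X^2$ is then integrable in stationarity. Its mean is zero, by truncation and dominated convergence. Hence (9) gives
$$\frac{\mathbb E(\xi_i^+)^2}{2s_i\mathbb E\tau}\le\mathbb EX\le\frac{\mathbb E(\xi_i^2+A_i^2)}{2s_i\mathbb E\tau}. \tag{10}$$

The clock is Poisson, so $X$ has the law of $L_i$ given $U=v$. Also $L_i\le X+A_i$ throughout the cycle. Therefore
$$\pi(v)\,\mathbb EX\le\mathbb EL_i\le\mathbb EX+\lambda_i\mathbb E\tau^2/\mathbb E\tau. \tag{11}$$
As $\mathbb E(\xi_i^2+A_i^2)\le C\,\mathbb E\tau^2\le C\Gamma$, the upper bound follows.

For the lower bound, put $\Xi=\sum_i\mathbb E(\xi_i^+)^2$. The vector $B/\tau$ lies in $P$. Parts (ii) and (iii) of Lemma 3.1 therefore give
$$\|B-\theta\tau\|\le C\sum_i(\lambda_i\tau-B_i)^++C\varepsilon\tau\le C\sum_i(\xi_i^++|R_i|)+C\varepsilon\tau.$$
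Squaring and applying both parts of Lemma 5.1 yields $\Gamma\le C(\Xi+1+\varepsilon^2\Gamma)$.

In state $v$ the total rate of events is at most $2N+1$. With probability at least $c$, a cycle thus consists of one arrival at node 1 followed by a ring, so $\Xi\ge c$. It follows that $\Xi\ge c\Gamma$ for small $\varepsilon$. Now use (10), (11) and $s_i\le C\varepsilon$. ∎

We can now optimize over the rates.

**Theorem 5.3.** *For every graph and every critical $r$, we have $L^*(\rho)\le C(1-\rho)^{-\kappa}$, with $\kappa$ given by (4). If $r$ is generic, then*
$$L^*(\rho)\asymp\Big(\frac1{1-\rho}\Big)^{\kappa}.$$

**Proof.** Let $\gamma(a)$ denote the maximum over $S$ in (4). For any stable strategy, Lemma 3.3 and (2) give some $a\in\mathcal W$ with $\Gamma\ge c\varepsilon^{-\gamma(a)}\ge c\varepsilon^{1-\kappa}$. Proposition 5.2 then gives the lower bound for generic $r$.

For the upper bound, take $a\in\mathcal W$ and a constant $\delta\in(0,1]$. With $b$ as in the product form of $\pi^*$, set
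$$\psi_i=1,\qquad\nu_i=e^{b_i}(\delta\varepsilon)^{-a_i}. \tag{12}$$
Then $\pi(u)\propto e^{b\cdot u}(\delta\varepsilon)^{\Delta_a(u)}$. Hence $\pi(\cdot\mid\Omega^*)=\pi^*$ and $\pi(\Omega\setminus\Omega^*)\le C\delta\varepsilon$, with $C$ independent of $\delta$.

Choose $\delta$ so that $C\delta\le1/2$. Then $\theta\ge(1-\varepsilon/2)r$, so the system is stable and $\theta_i-\lambda_i\ge\varepsilon r_i/2$. If $a$ is a minimizer for $\kappa$ in (4), then (2) gives $\Gamma\asymp\varepsilon^{1-\kappa}$, and Proposition 5.2 completes the proof. ∎

The fixed-rate delay bounds of [4] all derive from its Proposition 5.1, whose right-hand side is at most a constant times $\Gamma$. That argument counts the packets that accumulate while a node is starved. The additional factor $1/(1-\rho)$ accounts for the time needed to clear them, since the spare capacity is only of order $1-\rho$.

## 6 Complete partite and perfect graphs

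We first evaluate the exponents in the setting of [4, Theorem 6.2].

**Theorem 6.1.** *Consider a partite network on a complete $K$-partite graph, $K\ge2$, and let $M=\max_kM_k$. Then $L^*(\rho)\asymp(1-\rho)^{-M}$ and $\omega=M/\min_kM_k$.*

**Proof.** A dominant state meets every clique of load one, so $\Omega^*=\{V_1,\dots,V_K\}$. By Lemma 3.4, $r$ is generic. Moreover, $a\in\mathcal W$ exactly when all $a_i\ge1$ and all components have the same total weight $W$. This forces $W\ge M$, and hence $\omega\ge M/\min_kM_k$.

Let $V_k$ be a largest component, and let $S$ be the set of states that meet it. Then $\partial S=\{e_i:i\in V_k\}$, and there $\Delta_a(e_i)=W-a_i\ge M-1$. Thus $\kappa\ge M$.

Conversely, take $a_i=M/M_l$ on each $V_l$. This attains the bound on $\omega$. Every nonempty state has deficit at most $M-1$, and no $\partial S$ contains the empty state, so $\kappa\le M$. ∎

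The extension in [4, Section 7] assumes that $\sum_k|u\cap V_k|/M_k\le1-\zeta$, for some $\zeta>0$, whenever $u$ is not a component. The dominant states are then again $V_1,\dots,V_K$, so $r$ is generic and Theorem 5.3 gives the exact order. In (12) we may take $a_i=1/(\zeta M_k)$ and $b_i=(\log\hat r_k)/M_k$ on $V_k$. Stabilizing rates that are constant on components therefore exist for every $\rho<1$, which answers a question raised in that section.

The next theorem bounds the exponents in terms of $N$ alone.

**Theorem 6.2.** *For every graph and every critical $r$, both $\kappa$ and $\omega$ are at most $(N-1)N^{N/2}$. If $G$ is perfect, they are at most $N-1$, and the star attains this value.*

**Proof.** For $a\in\mathcal W$, nonempty states have deficits between $0$ and $a\cdot r-1$. Hence $\kappa,\omega\le a\cdot r$.

The smallest face containing $r$ has dimension at least one, so it is the intersection of at most $N-1$ facets. Write each facet inequality with integer coefficients and integer right-hand side. The sum $a$ of the coefficient vectors lies in $\mathcal W$, and $a\cdot r$ is the sum of the right-hand sides.

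The only facets through the origin are the coordinate facets, which do not contain $r$. Each chosen facet thus contains the rows of an invertible $N\times N$ zero-one matrix $A$. It has the integer normal $|\det A|\,A^{-1}\mathbf 1$ and right-hand side $|\det A|$, which is at most $N^{N/2}$ by Hadamard's inequality.

For a perfect graph, every non-coordinate facet is a clique inequality [6], with right-hand side one. The star is covered by Theorem 6.1 with component sizes $N-1$ and $1$. ∎

## 7 General partite graphs

Bipartite graphs are perfect, so their exponents are at most linear in $N$. We now show that this fails with three components, and that the general bound of Theorem 6.2 is nearly attained. Both constructions use the familiar encoding of a variable as a clique.

To avoid checking genericity, we use the starvation argument of [4, Proposition 5.1].

**Lemma 7.1.** *Suppose that $S\subset\Omega$ contains a dominant state, that node $i$ is inactive throughout $S$, and that $\Delta_a\ge\Lambda$ on $\partial S$ for every $a\in\mathcal W$. Then every stable fixed-rate strategy has $\mathbb EL_i\ge c\varepsilon^{-\Lambda}$.*

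**Proof.** Visits to $S$ begin at rate $Q(S)$, and their length $T_S$ has mean $\pi(S)/Q(S)$. Packets that reach node $i$ during a visit stay until it ends. Hence
$$\mathbb EL_i\ge\tfrac12\lambda_iQ(S)\,\mathbb ET_S^2\ge\frac{\lambda_i\pi(S)^2}{2Q(S)}.$$
By Lemma 3.3 and (2), $\pi(S)\ge c$ and $Q(S)\le C\varepsilon^\Lambda$. ∎

**Theorem 7.2.** *For every $T\ge1$ there is a uniformly loaded partite network with three components, $30T+1$ nodes and maximum degree at most $16$, for which $L^*(\rho)\ge c(1-\rho)^{-2^T}$ and $\omega\ge2^T$.*

**Proof.** *The graph.* A triangle $s$ has nodes $s^1,s^2,s^3$, with $s^k\in V_k$ and superscripts taken modulo 3. A *chain* consists of triangles $o_t,x_t,y_t,p_t,q_t$ for $1\le t\le T$ and one more node $d\in V_1$, also written $x_{T+1}^1$. Its other edges are:

- (a) $o_t^jo_{t+1}^k$ for $j\ne k$ and $t<T$;
- (b) $o_t^ks^{k-1}$ for $s\in\{x_t,p_t,q_t\}$ and all $k$;
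- (c) $x_t^1y_t^3$, $y_t^1p_t^3$ and $y_t^2q_t^3$;
- (d) $p_t^2x_{t+1}^1$ and $q_t^2x_{t+1}^1$;
- (e) $do_T^2$ and $do_T^3$.

Take two chains and identify their nodes $o_T^3$ into a single node $z$. Every edge joins different components, and every node lies in a triangle. The degree of $z$ is at most 16, and all other degrees are at most 9.

*Dominant states.* Consider any schedule and one of the chains. With probability one, the state meets every triangle. By (a), the active nodes of all the $o_t$ have a common superscript $k$, which we call the *phase*. Each phase has probability $1/3$.

By (b), in phase $k$ the active node of $s\in\{x_t,p_t,q_t\}$ is $s^k$ or $s^{k+1}$. Let $m_k(s)$ be the probability that the phase is $k$ and $s^{k+1}$ is active. The load of $s^k$ gives $1/3=1/3-m_k(s)+m_{k-1}(s)$. Thus $m_k(s)=m(s)$ does not depend on $k$.

In phase 3, the edges (c) give $m(x_t)\le m(p_t)+m(q_t)$. In phase 1, the edges (d) give $m(p_t),m(q_t)\le m(x_{t+1})$ for $t<T$. Also in phase 1, the triangle formed by (e) forces $d$ to be active, so $m(p_T)=m(q_T)=0$. By backward induction $m(x_1)=0$. Hence the state obtained from $V_1$ by replacing $x_1^1$ with $x_1^2$ is not dominant.

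*Weights.* Let $a\in\mathcal W$. Put $\gamma_t=a(x_t^1)-a(x_t^3)$ for $t\le T$, and $\gamma_{T+1}=a(d)$. The components are dominant, so the deficit of a modified component is the weight removed minus the weight added.

The state just described has deficit $a(x_1^1)-a(x_1^2)\ge1$. Replacing $x_1^2$ with $x_1^3$ in $V_2$ gives a state of deficit $a(x_1^2)-a(x_1^3)\ge0$. Thus $\gamma_1\ge1$.

For each $t$, form the following five sets. Each listed node replaces the node of its own triangle.

| Start from | Insert |
|---|---|
| $V_3$ | $x_t^1,\ y_t^1,\ p_t^1$ |
| $V_3$ | $x_t^1,\ y_t^2,\ q_t^1$ |
| $V_1$ | $y_t^2,\ p_t^2,\ q_t^2,\ x_{t+1}^2$ |
| $V_2$ | $y_t^3,\ p_t^3,\ q_t^3,\ x_{t+1}^3$ |
| $V_2$ | $y_t^3$ |

For $t=T$, omit $x_{T+1}^2$ and $x_{T+1}^3$, and delete $d$ in the third row. Comparison with (a)–(e) shows that all five sets are independent.

In the sum of their deficits, the weights of the triangles $y_t,p_t,q_t$ cancel, and what remains is $\gamma_{t+1}-2\gamma_t$. Deficits are nonnegative, so $a(d)\ge2^T$ in both chains. In particular $\omega\ge2^T$.

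*The bottleneck.* Let $S$ be the set of states in which some neighbor of $z$ is active. It contains $V_1$, and $z$ is inactive in it. In a state $u\in\partial S$, exactly one neighbor of $z$ is active.

Consider the node $d$ of the chain that does not contain this neighbor. Both $d$ and its neighbors other than $z$ are adjacent to $z$, so $d$ is unblocked in $u$. Hence $\Delta_a(u)=\Delta_a(u+e_d)+a(d)\ge2^T$, and Lemma 7.1 applies. ∎

To obtain faster growth than doubling, we use the theorem of Alon & Vu [1]: the largest absolute value of an entry of the inverse of an invertible $n\times n$ zero-one matrix is $n^{(1/2+o(1))n}$.

**Lemma 7.3.** *For $n\ge4$ there is a family $\mathcal P$ of at most $2n-4$ nonconstant vectors in $\{0,1\}^n$, closed under $p\mapsto\mathbf1-p$, with the following property. The common solutions of $p\cdot z=0$, $p\in\mathcal P$, are the multiples of a vector $\bar z$ with $\bar z_1=1$ and $\bar z_2=D=n^{(1/2+o(1))n}$.*

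**Proof.** Take an extremal matrix $A$ of order $n-3$, with $|(A^{-1})_{ij}|=D$. Consider the $n-2$ equations
$$Ay+z_1e_j=0,\qquad y_i+y'=0$$
in the unknowns $y\in\mathbb R^{n-3}$, $z_1$, $y'$, and one extra unknown that does not appear. Let $\mathcal P$ consist of their coefficient vectors and the complements of these.

The complements add just one condition, that all unknowns sum to zero, and this determines the extra unknown. So $z_1$ parametrizes the solutions. One of $y_i$ and $y'$ equals $Dz_1$, and we label it $z_2$. ∎

**Theorem 7.4.** *For every sufficiently large $N$ there is a uniformly loaded partite network on $N$ nodes for which*
$$L^*(\rho)\ge c(1-\rho)^{-\Lambda_N}\quad\text{and}\quad\omega\ge\Lambda_N,\qquad\text{where }\Lambda_N=N^{(1/2+o(1))N}.$$

**Proof.** *The graph.* Fix $n\ge4$ and $m\ge3$, and take $\mathcal P,\bar z,D$ from Lemma 7.3. There are four kinds of nodes.

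- *Base nodes* are pairs $(j,k)$ with $1\le j\le n$ and $1\le k\le m$. Distinct nodes $(j,k)$ and $(j',k')$ are adjacent if $j=j'$ or $|k-k'|\ge3$. For an integer vector $p$, write $[k+p]=\{(j,k+p_j):j\le n\}$ when all these nodes exist, and $[k]$ when $p=0$.
- *Selectors* form a clique. Each selector permits certain base nodes and is adjacent to all other base nodes.
  - For $p\in\mathcal P\cup\{e_1-e_2\}$ and $s\in\mathbb Z_5$, the selector $y_{p,s}$ permits $(j,k)$ when $k-p_j\equiv s\pmod 5$.
  - For each $k$, the two selectors $y_k$ and $y_k'$ permit $[k]$.
  - The selector $y_*$ permits $[1+e_1]$.

  The number of selectors is $J\le10n+2m$.
- There are $J-m$ *fillers*. They form a clique, and are adjacent to all base nodes and to no selector.
- There are one or more *hubs*, each adjacent to every other node.

Let $K$ be $J$ plus the number of hubs. The $K$ components are the sets $\{y_k\}\cup[k]$, the remaining selectors paired with the fillers, and the individual hubs. The selectors and hubs form a $K$-clique. So do the fillers and hubs together with $(j,1),\dots,(j,m)$, for each $j$. We thus have a partite network, and we give it the uniform load $r_i=1/K$.

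*Dominant states.* Give probability $1/K$ to each hub, and $1/(2K)$ to each of the states $\{y_k\}\cup[k]$ and $\{y'_k\}\cup[k]$. Every selector still has positive unserved load, and these loads sum to $(J-m)/K$. Divide the unserved load of each selector equally among its pairs with the fillers. The result is a schedule. Hence the hubs, the $2m$ states just listed, and all selector–filler pairs are dominant.

We claim that $u_*=\{y_*\}\cup[1+e_1]$ is not dominant. Define
$$w(j,k)=\bar z_j\sum_{l=0}^{k-2}D^l$$
on base nodes, and $w=0$ elsewhere. Since $\sum_j\bar z_j=0$, each $[k]$ has $w$-weight zero, and $w\cdot r=0$.

A dominant state $u$ meets every $K$-clique. If it contains a base node, it therefore consists of one selector and one node $(j,k_j)$ for each $j$. Suppose that the selector is $y_{p,s}$. The integers $k_j-p_j$ are congruent modulo 5 and differ by at most 4, so they equal a common $k$. Then
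$$w\cdot u=D^{k-1}p\cdot\bar z=0\quad\text{if }p\in\mathcal P,\qquad w\cdot u=D^{k-1}\bar z_1-D^{k-2}\bar z_2=0\quad\text{if }p=e_1-e_2.$$
The selectors $y_k$ and $y'_k$ also give $w\cdot u=0$, while $y_*$ forces $u=u_*$, and $w\cdot u_*=1$. Every schedule thus gives $u_*$ probability $w\cdot r=0$, as claimed.

*Weights.* Let $a\in\mathcal W$. By the dominant states found above, all selectors have a common weight $\alpha$, all fillers and all sets $[k]$ have a common weight $\beta$, and $a\cdot r=\alpha+\beta$. For $k<m$, put $z^k_j=a(j,k)-a(j,k+1)$, so that $\sum_jz_j^k=0$.

For $p\in\mathcal P$, the state $\{y_{p,k\bmod5}\}\cup[k+p]$ has deficit $p\cdot z^k\ge0$. The same holds for $\mathbf1-p$, so $p\cdot z^k=0$. Lemma 7.3 gives $z_2^k=Dz_1^k$.

For $p=e_1-e_2$ and $1<k<m$, the corresponding state has deficit $z_1^k-z_2^{k-1}\ge0$. Finally, $u_*$ has deficit $z_1^1\ge1$. Together these relations give
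$$z_2^{m-1}\ge\Lambda:=D^{m-1}.$$
It follows that $\beta\ge a(2,m-1)\ge\Lambda$. The state $[m-e_2]$ has deficit $\alpha-z_2^{m-1}\ge0$, so also $\alpha\ge\Lambda$. In particular $\omega\ge\Lambda$.

*The bottleneck.* Let $S$ consist of the empty state and the individual hubs. Then $\partial S$ consists of the states $e_i$ with $i$ not a hub. For these nodes $a_i\le\max\{\alpha,\beta\}$, so $\Delta_a(e_i)\ge\min\{\alpha,\beta\}\ge\Lambda$. Lemma 7.1 gives $L^*(\rho)\ge c\varepsilon^{-\Lambda}$.

*The size.* Apart from the hubs, there are at most $n(m+20)+3m$ nodes. Take $m=\lceil\log N\rceil$ and $n=\lfloor(N-3m-1)/(m+20)\rfloor$, and add hubs until there are $N$ nodes. Then
$$\log\Lambda=(m-1)\big(\tfrac12+o(1)\big)n\log n=\big(\tfrac12+o(1)\big)N\log N. \qquad ∎$$

Theorems 5.3, 6.2 and 7.4 show that the worst fixed-rate delay exponent, over all $N$-node graphs and all critical directions, is $N^{(1/2+o(1))N}$. This conclusion needs no genericity assumption.

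The largest component in the last construction has $n+1$ nodes. Fixing $n$ so that $D>1$ and letting $m$ grow shows that, for general partite networks, the exponent cannot be bounded in terms of the component size alone.

## 8 Conclusions

Stability in heavy traffic forces fixed activity factors to be powers of $1/(1-\rho)$, with an exponent vector in the polyhedron $\mathcal W$. For generic critical directions, optimizing the resulting bottlenecks gives the exact order of the mean delay. All constants depend on the graph and the direction, and we make no claim about the load at which the very large exponents become visible.

Three questions remain open. We do not know when the formula for $\kappa$ stays exact in non-generic directions. For graphs of maximum degree 16, the worst exponent lies between $2^{\Omega(N)}$ and $N^{O(N)}$, and its order is undetermined. Finally, we have not proved an upper bound that matches Theorem 4.1.
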